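# A Short Convergence Proof for Single-Loop Reward Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

RESHAPE (Liu et al., NeurIPS 2026) learns a token-level reward for a language model by alternating one soft policy iteration step with one reward gradient step. Its main theorem bounds the average squared hyper-gradient by $O(1/\sqrt K)+O(\log K/\sqrt K)$. We give a short, self-contained proof of the stronger bound $O(1/\sqrt K)$. Over a finite horizon, soft policy iteration forgets its starting policy after finitely many steps. A single backward induction makes this quantitative, and it yields both the tracking of the optimal policy and the smoothness of the objective. The statement needs one correction. The original proof analyzes an ideal policy-gradient estimator, whereas the algorithm displays a biased approximation of it, for which we show that the claimed bound is false. We prove the rate for the ideal estimator and for an implementable one with the same sampling budget. For the displayed approximation, we prove it up to an explicit bias term.

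## 1 Introduction

A language model that writes database queries is usually rewarded only once the whole query has been executed. Liu et al. [1] obtain denser feedback by learning a token-level shaping reward. Their formulation is bilevel: the policy optimizes the shaping reward, and the shaping reward is chosen to make that policy correct. Their algorithm, RESHAPE, takes one step at each level per iteration. Its convergence guarantee [1, Theorem 1] must therefore control a policy that lags behind a moving optimum.

The proof in [1] adapts an infinite-horizon argument [2]. It combines a Bellman contraction, the policy improvement theorem, a Hessian computation, and a two-timescale error recursion. It also divides by $1-\gamma$ and imports an inequality that assumes ergodicity, although text generation never revisits a state.

A finite horizon makes these tools unnecessary. Under a fixed reward, one update makes the policy optimal at the last token, a second update makes it optimal at the last two tokens, and so on. Under a moving reward, the error is therefore controlled by how far the parameter has moved during the last $T+1$ updates.

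**Contribution statement.** First, we prove a stability lemma (Lemma 2) that expresses this observation. It shows that the optimal policy is Lipschitz in the reward parameter, and that the current policy is within a constant times the step size of it on every sample path.

Second, we deduce the convergence theorem from the usual ascent inequality. We use the assumption and step sizes of [1], remove the logarithm, include $\gamma=1$, and need no ergodicity. No result from [1] or from the RL literature is used as a black box.

Third, we determine how the estimator in the theorem must be read. With the formula displayed in [1, Lemma 1], the claimed bound fails on a two-token problem (Proposition 1), so that literal reading has no proof. The bound holds for the estimator that the original proof analyzes, once a dropped discount factor is restored. It also holds for a small modification of the displayed formula.

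## 2 Related works

**Single-loop analysis.** The closest arguments are those of [1] and of Zeng et al. [2], which follow the two-timescale approach of Hong et al. [3]. Yang et al. [4] analyze a bilevel method with a constant number of inner Bellman steps. These analyses rest on a contracting lower-level update. We know of no other proof of the theorem in [1].

**Finite-horizon policy iteration.** Backward induction is classical. Hu et al. [5, Theorem 1] prove that unregularized policy iteration with a fixed reward needs at most as many sweeps as there are stages. Lemma 2 is a regularized version of this fact that tolerates moving rewards. The two identities behind it are standard: soft consistency [6] and the soft sub-optimality formula [7].

**Hyper-gradients and step sizes.** First-order formulas for the hyper-gradient appear in [4, Propositions 5.1–5.2], [8] and [1]. Their estimation by several rollouts from a common state is discussed in [8], [9] and [1, Appendix A.2], and Kudo et al. [9] use a covariance form. Our shared-prefix estimator is a variant of these ideas. The summation by parts that removes the logarithm is also known; see [10] and, for actor-critic methods, [11].

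## 3 Preliminaries

The prompt set and the vocabulary are finite, and $S_0\sim\mathcal D$ is a prompt. A state of depth $t$ is a prompt followed by $t$ tokens. Choosing token $a$ in state $s$ leads to the state $sa$. Tokens are chosen at depths $0,\dots,T$, and all value functions vanish at depth $T+1$. The correctness reward $r_{\rm corr}$ is zero before depth $T$, and we write $R=r_{\rm corr}(S_T,A_T)\in[0,1]$.

Fix $\gamma\in(0,1]$, $\beta>0$ and a reference policy $\pi_{\rm ref}$. All policies are strictly positive. Define
$$
\mathcal G(Q)(a|s)=\frac{\pi_{\rm ref}(a|s)e^{Q(s,a)/\beta}}{\sum_{a'}\pi_{\rm ref}(a'|s)e^{Q(s,a')/\beta}},
\qquad
d(\pi,\pi')=\max_{s,a}\Big|\log\frac{\pi(a|s)}{\pi'(a|s)}\Big|.
$$

A *sample* $\xi$ consists of policy-independent choices, such as a starting state, followed by at most $N$ tokens drawn from a policy. The number $N$ is fixed, and the tokens may form several responses. We write $E^\pi$ for the expectation when that policy is $\pi$. A function $f(\theta,\xi)$ is *regular* if it is bounded and Lipschitz in $\theta$, both uniformly in $\xi$. We use the same word for functions of $\theta$ alone.

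## 4 Problem formulation

Let $\pi_\theta$ be a language model that is differentiable in a Euclidean parameter $\theta$. At a state $s$ of depth $t$, the shaping reward of [1] is
$$
r_\theta(s,a)=r_{\rm corr}(s,a)+\gamma^{-t}\log\frac{\pi_\theta(a|s)}{\pi_{\rm ref}(a|s)}. \tag{1}
$$
A policy $\pi$ has the regularized values
$$
V^\pi_\theta(s)=E^\pi\Big[\sum_{i=t}^T\gamma^{i-t}\Big(r_\theta(S_i,A_i)-\beta\log\frac{\pi(A_i|S_i)}{\pi_{\rm ref}(A_i|S_i)}\Big)\Big|S_t=s\Big] \tag{2}
$$
and $Q^\pi_\theta(s,a)=r_\theta(s,a)+\gamma V^\pi_\theta(sa)$. The bilevel problem is
$$
\max_\theta\ J(\theta)=\gamma^T E^{\pi^*_\theta}[R],
\qquad
\pi^*_\theta=\arg\max_\pi E\big[V^\pi_\theta(S_0)\big]. \tag{3}
$$
The policy $\pi^*_\theta$ is denoted $\pi_{r_\theta}$ in [1]. We construct it in Appendix A.1.

## 5 Algorithm

RESHAPE starts from $\theta_0$ and $\pi_0=\pi_{\rm ref}$ and alternates two updates.

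**Policy update.** One step of soft policy iteration is
$$
\pi_{k+1}=U_{\theta_k}\pi_k,\qquad U_\theta\pi=\mathcal G(Q^\pi_\theta). \tag{4}
$$
Appendix A.5 of [1] also writes this step as a soft Bellman backup. Our results hold for that version too (Appendix A.3).

**Reward update.** The parameter moves by $\theta_{k+1}=\theta_k+\alpha_k\hat g_k$. Let $\mathcal H_k$ be the history that determines $\theta_k$ and $\pi_{k+1}$. We say that the update is *driven by* an estimator $g(\theta,\xi)$ if, for some constant $b$,
$$
\|\hat g_k\|\le b,\qquad E[\hat g_k\mid\mathcal H_k]=E^{\pi_{k+1}}[g(\theta_k,\xi)]. \tag{5}
$$
The basic example is the average of a bounded $g$ over a batch of any size $B\ge1$. We write
$$
h(\theta)=E^{\pi^*_\theta}[g(\theta,\xi)]
$$
for the mean direction when the lower level is solved exactly.

To define the three estimators of interest, put
$$
G_t=\sum_{i=t}^T\gamma^{i-t}\nabla r_\theta(S_i,A_i),
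\qquad
\hat c_t=\frac1{m-1}\sum_{j=1}^m\big(G^j_t-\bar G_t\big)R^j .
$$
Here $j$ indexes $m\ge2$ responses to one prompt, and $\bar G_t$ is the mean of the $G_t^j$.

* The *ideal estimator* uses one response:
$$g^{\rm id}=\gamma^TR\sum_{t=0}^T\nabla\log\pi^*_\theta(A_t|S_t).$$
This is the policy-gradient expression that the original proof takes as the mean of the update [1, Appendix A.6, step (c)]. There the $t$-th term has weight $\gamma^t$, because a factor $\gamma^{T-t}$ is dropped in [1, (5)]. We have restored it.

* The *shared-prefix estimator* uses the weights $w_0=1$ and $w_1=\dots=w_T=1-\gamma$, with sum $W$. Draw $\tau$ with probability $w_\tau/W$, generate $\tau$ tokens, and complete this prefix $m$ times independently. Set
$$g^{\rm pre}=\gamma^TW\hat c_\tau/\beta .$$
This takes at most $m(T+1)$ tokens. When $\gamma=1$, the prefix is just the prompt.

* The *displayed estimator* is the formula of [1, Lemma 1] for one prompt. It uses $m$ independent responses:
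$$g^{\rm disp}=\frac{m-1}{m\beta}\sum_{t=0}^T\gamma^{2t}\hat c_t .$$

**Lemma 1** (hyper-gradient). *For $g^{\rm id}$ and $g^{\rm pre}$, we have $h=\nabla J$.*

## 6 Theoretical analysis

We make the same assumption as [1].

**Assumption 1.** *For every $(s,a)$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is $C$-Lipschitz and has a $\bar C$-Lipschitz gradient.*

By (1), $r_\theta$ is then $L$-Lipschitz with $L=C\gamma^{-T}$, and $\nabla r_\theta$ is regular. Hence $G_t$, $g^{\rm pre}$ and $g^{\rm disp}$ are regular. The reward itself need not be bounded. Throughout, $\alpha_k=\alpha/\sqrt{k+1}$ with an arbitrary $\alpha>0$.

**Lemma 2** (lower-level stability). *Let Assumption 1 hold, and put $M=2\cdot3^T(T+1)L/\beta$. If $\vartheta_0,\dots,\vartheta_T$ lie within distance $\delta$ of $\theta$, then every policy $\mu$ satisfies*
$$
d\big(U_{\vartheta_T}\cdots U_{\vartheta_0}\mu,\ \pi^*_\theta\big)\le M\delta .
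$$
*In particular:*

*(a) $d(\pi^*_{\theta'},\pi^*_\theta)\le M\|\theta'-\theta\|$ for all $\theta,\theta'$.*

*(b) If $\|\hat g_k\|\le b$ for all $k$, then $d(\pi_{k+1},\pi^*_{\theta_k})\le MbT\sqrt{T+1}\,\alpha_k$ for all $k\ge T$.*

Part (a) makes $J$ smooth. Part (b) shows that the lag of the policy costs $O(\alpha_k^2)$ per step, the same order as the Taylor remainder in gradient ascent.

**Theorem 1** (upper-level convergence). *Let Assumption 1 hold.*

*(i) If the reward update is driven by $g^{\rm id}$, by $g^{\rm pre}$, or by any other regular estimator with $h=\nabla J$, then*
$$
\frac1K\sum_{k=0}^{K-1}E\|\nabla J(\theta_k)\|^2=O\Big(\frac1{\sqrt K}\Big).
$$

*(ii) If it is driven by an arbitrary regular estimator, such as $g^{\rm disp}$, then for each fixed $\kappa>0$,*
$$
\frac1K\sum_{k=0}^{K-1}E\|\nabla J(\theta_k)\|^2\le O\Big(\frac1{\sqrt K}\Big)+\frac1K\sum_{k=0}^{K-1}E\|\kappa h(\theta_k)-\nabla J(\theta_k)\|^2 .
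$$

The implied constants depend only on $T,\gamma,\beta,C,\bar C,\alpha,b,N,\kappa$ and the regularity bounds of $g$. They do not involve the number of states or the vocabulary size.

The last term in (ii) cannot be omitted for $g^{\rm disp}$. At depth $t$, that estimator compares responses whose prefixes differ. This is introduced as an approximation in [1, Appendix A.2], but its error is absent from the convergence proof there.

**Proposition 1** (the displayed estimator can fail). *Let $\beta>0$ and $\gamma\in(0,1]$ with $\gamma(1+\gamma)\ne1$. There is an instance with $T=1$ that satisfies Assumption 1 and on which the update driven by $g^{\rm disp}$ has*
$$
\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}E\|\nabla J(\theta_k)\|^2>0
$$
*for every $\theta_0$, every $\alpha>0$, every $m\ge2$ and every batch size.*

## 7 Conclusion

The convergence of single-loop reward shaping follows from one backward induction and one ascent inequality. The induction replaces the contraction argument, the policy improvement theorem and the accumulated tracking error. It also replaces the Hessian computation, because it shows that the optimal policy is Lipschitz. The rate is $O(1/\sqrt K)$ for every regular estimator that is unbiased at the exact lower-level solution, and sharing a prefix among the sampled responses gives such an estimator.

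## A Proof

### A.1 Preliminary results

Define, backward in depth,
$$
Q^*_\theta(s,a)=r_\theta(s,a)+\gamma V^*_\theta(sa),\qquad
V^*_\theta(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)e^{Q^*_\theta(s,a)/\beta},
$$
and let $\pi^*_\theta=\mathcal G(Q^*_\theta)$. These functions are differentiable in $\theta$, and
$$
\beta\log\frac{\pi^*_\theta(a|s)}{\pi_{\rm ref}(a|s)}=r_\theta(s,a)+\gamma V^*_\theta(sa)-V^*_\theta(s). \tag{6}
$$
Use (6) to eliminate $r_\theta$ from (2). The values telescope, leaving
$$
V^*_\theta(s)-V^\pi_\theta(s)=\beta E^\pi\Big[\sum_{i=t}^T\gamma^{i-t}\log\frac{\pi(A_i|S_i)}{\pi^*_\theta(A_i|S_i)}\Big|S_t=s\Big]. \tag{7}
$$
The right side is a positively weighted sum of expected KL divergences. So $\pi^*_\theta$ solves the lower level of (3), uniquely on reachable states. Taking $\pi=\pi^*_\theta$ gives $V^{\pi^*_\theta}_\theta=V^*_\theta$, and hence $U_\theta\pi^*_\theta=\pi^*_\theta$.

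We need two elementary bounds. Treating the numerator and denominator of $\mathcal G$ separately gives
$$
\Big|\log\frac{\mathcal G(Q)(a|s)}{\mathcal G(Q')(a|s)}\Big|\le\frac2\beta\max_{a'}|Q(s,a')-Q'(s,a')|. \tag{8}
$$
Next, let $p$ and $p'$ be the probabilities of a possible sample under $\pi$ and $\pi'$. Then $|p-p'|\le(p+p')|\log(p/p')|\le(p+p')N\,d(\pi,\pi')$. Summing over samples gives
$$
\|E^\pi f-E^{\pi'}f\|\le2N\sup\|f\|\;d(\pi,\pi'). \tag{9}
$$

### A.2 Proof of Lemma 1

The objective $J$ is a finite sum over trajectories. Differentiating each trajectory probability gives $\nabla J=E^{\pi^*_\theta}[g^{\rm id}]$. Differentiating (6) gives
$$
\beta\nabla\log\pi^*_\theta(a|s)=\nabla r_\theta(s,a)+\gamma\nabla V^*_\theta(sa)-\nabla V^*_\theta(s). \tag{10}
$$
The left side has mean zero under $a\sim\pi^*_\theta(\cdot|s)$. Averaging over $a$ and unrolling therefore yields
$$
\nabla V^*_\theta(s)=E^{\pi^*_\theta}[G_t\mid S_t=s]. \tag{11}
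$$

The rest of this subsection is needed only for $g^{\rm pre}$. Sum (10) along a trajectory, using (11) and $\nabla r_\theta(S_t,A_t)=G_t-\gamma G_{t+1}$, where $G_{T+1}=0$:
$$
\beta\sum_{t=0}^T\nabla\log\pi^*_\theta(A_t|S_t)=\sum_{t=0}^Tw_t\big(G_t-E^{\pi^*_\theta}[G_t|S_t]\big).
$$
Multiply by $\gamma^TR/\beta$ and take expectations to get
$$
\nabla J(\theta)=\frac{\gamma^T}\beta\sum_{t=0}^Tw_t\,E^{\pi^*_\theta}\big[\operatorname{Cov}(G_t,R\mid S_t)\big].
$$
Given $\tau=t$ and the prefix $S_t$, the quantity $\hat c_t$ is the unbiased sample covariance of $m$ independent copies of $(G_t,R)$. So the right side equals $E^{\pi^*_\theta}[g^{\rm pre}]$. ∎

### A.3 Proof of Lemma 2

Put $\mu_0=\mu$, $\mu_{j+1}=U_{\vartheta_j}\mu_j$ and $c=2(T+1)L/\beta$. Let $e_j(n)$ be the maximum of $|\log(\mu_j(a|s)/\pi^*_\theta(a|s))|$ over pairs $(s,a)$ at depth $T-n$. At such a pair,
$$
|Q^{\mu_j}_{\vartheta_j}-Q^*_\theta|
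\le|Q^{\mu_j}_{\vartheta_j}-Q^{\mu_j}_\theta|+|Q^{\mu_j}_\theta-Q^*_\theta|
\le(T+1)L\delta+\beta\sum_{l<n}e_j(l).
$$
In the first difference the policy is the same, and at most $T+1$ rewards change, each by at most $L\delta$. The second difference is bounded by (7) at the state $sa$. Now (8) gives
$$
e_{j+1}(n)\le c\delta+2\sum_{l<n}e_j(l),\qquad 0\le j\le T.
$$
Since $1+2\sum_{l<n}3^l=3^n$, induction on $n$ shows that $e_j(n)\le3^nc\delta$ whenever $n<j\le T+1$. Taking $j=T+1$ proves the main claim.

For (a), take every $\vartheta_j=\theta'$ and start from the fixed point $\mu=\pi^*_{\theta'}$.

For (b), take $\mu=\pi_{k-T}$, $\vartheta_j=\theta_{k-T+j}$ and $\theta=\theta_k$. These parameters lie within $bT\alpha_{k-T}\le bT\sqrt{T+1}\,\alpha_k$ of $\theta_k$. ∎

**Remark on the Bellman-backup version.** Suppose instead that $\pi_k=\mathcal G(Q^k)$, where
$$
Q^{k+1}(s,a)=r_{\theta_k}(s,a)+\gamma\beta\log\sum_{a'}\pi_{\rm ref}(a'|sa)e^{Q^k(sa,a')/\beta}
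$$
and the last term is omitted at depth $T$. If $\|\theta_k-\theta\|\le\delta$, the maximal error against $Q^*_\theta$ at a given depth is at most $L\delta$ plus the previous maximal error one level deeper. After $T+1$ such steps, it is at most $(T+1)L\delta$ everywhere. So (b) follows from (8). The proofs below use the policy update only through (b).

### A.4 Proof of Theorem 1

**Smoothness.** If $f$ is regular, then so is $\theta\mapsto E^{\pi^*_\theta}f(\theta,\xi)$. Indeed, changing $\theta$ to $\theta'$ inside $f$ costs $O(\|\theta-\theta'\|)$, and changing it in the policy costs the same by (9) and Lemma 2(a). Applied to (11), this shows that $\nabla V^*_\theta(s)$ is regular, uniformly in $s$. By (10), $g^{\rm id}$ is regular. A second application shows that $\nabla J=E^{\pi^*_\theta}[g^{\rm id}]$ is regular.

**Ascent.** Let the update be driven by a regular $g$. By (5), (9) and Lemma 2(b),
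$$
\big\|E[\hat g_k\mid\mathcal H_k]-h(\theta_k)\big\|=O(\alpha_k)
$$
with a deterministic constant. For $k<T$, this holds because $g$ is bounded and $\alpha_k\ge\alpha/\sqrt T$.

Let $F\ge0$ be any bounded function with a regular gradient, and put $F_k=E[F(\theta_k)]$. Since $\nabla F$ is Lipschitz and $\|\hat g_k\|\le b$,
$$
F(\theta_{k+1})\ge F(\theta_k)+\alpha_k\langle\nabla F(\theta_k),\hat g_k\rangle-O(\alpha_k^2).
$$
Take expectations and divide by $\alpha_k$. Because $\nabla F$ is bounded,
$$
E\langle\nabla F(\theta_k),h(\theta_k)\rangle\le\frac{F_{k+1}-F_k}{\alpha_k}+O(\alpha_k).
$$
Sum over $k<K$. As $1/\alpha_k$ increases, each of $F_0,\dots,F_{K-1}$ receives a negative coefficient. The fractions therefore sum to at most $F_K/\alpha_{K-1}=O(\sqrt K)$. Also $\sum_{k<K}\alpha_k\le2\alpha\sqrt K$. Hence
$$
\frac1K\sum_{k=0}^{K-1}E\langle\nabla F(\theta_k),h(\theta_k)\rangle\le O\Big(\frac1{\sqrt K}\Big). \tag{12}
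$$

Now take $F=J$, which lies in $[0,1]$. With Lemma 1, (12) is statement (i). For (ii), apply $\|u\|^2\le2\langle u,v\rangle+\|u-v\|^2$ with $u=\nabla J(\theta_k)$ and $v=\kappa h(\theta_k)$. ∎

## B Proof of Proposition 1

Take $T=1$, the vocabulary $\{0,1\}$, a uniform $\pi_{\rm ref}$, and two equally likely prompts $x_0,x_1$. For $\theta\in\mathbb R$, put
$$
p_0=\tfrac12+\tfrac14\cos\theta,\qquad p_1=\tfrac12+\tfrac14\sin\theta,\qquad
f_i=\beta\gamma^i\log\frac{p_i}{1-p_i}-\gamma .
$$
On prompt $x_i$, let $R=A_i$. Let $\pi_\theta$ choose $A_i=1$ with log-odds $f_i$, regardless of earlier tokens, and choose the other token uniformly. Every $\log\pi_\theta(a|s)$ is smooth and periodic, so Assumption 1 holds.

At depth $i$ on prompt $x_i$, the recursion in Appendix A.1 gives
$$
Q^*_\theta(s,1)-Q^*_\theta(s,0)=\gamma^{-i}(f_i+\gamma)=\beta\log\frac{p_i}{1-p_i}.
$$
So $\pi^*_\theta$ answers $x_i$ correctly with probability $p_i$, and $J=\frac\gamma2(p_0+p_1)$.

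Write $\dot r_t=\partial_\theta r_\theta(S_t,A_t)$ and $\lambda=\gamma(1+\gamma)$. Then $G_0+\gamma^2G_1=\dot r_0+\lambda\dot r_1$. On prompt $x_i$ we have $\dot r_{1-i}=0$ and, under $\pi^*_\theta$,
$$
\operatorname{Cov}(\dot r_i,R)=p_i(1-p_i)\gamma^{-i}f_i'=\beta p_i'.
$$
The displayed estimator therefore has mean direction
$$
h=F',\qquad F=\frac{m-1}{2m}(p_0+\lambda p_1).
$$
This $F$ is nonnegative, smooth and periodic, so (12) gives $\frac1K\sum_{k<K}E[h(\theta_k)^2]\to0$. However,
$$
J'=\frac\gamma8(\cos\theta-\sin\theta)
\qquad\text{and}\qquad
h=\frac{m-1}{8m}(\lambda\cos\theta-\sin\theta)
$$
have no common zero when $\lambda\ne1$. By periodicity, $(J')^2+h^2\ge\eta$ everywhere for some $\eta>0$. Thus $\liminf_K\frac1K\sum_{k<K}E[J'(\theta_k)^2]\ge\eta$. ∎

The same instance shows that the discount factor in $g^{\rm id}$ had to be restored. With the weights $\gamma^t$ of [1, (5)], the mean direction is $\frac12(p_0'+\gamma p_1')$, and the argument above applies for every $\gamma<1$.

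## C Limitations

Like the theorem in [1], our result concerns exact soft policy updates and does not cover their approximation by a GRPO, RLOO or ReMax step. We have not optimized the constants, which grow exponentially with $T$ through $3^T$ and $\gamma^{-T}$. The bound derived in [1] is also exponential in $T$, since it contains the square root of the number of state-action pairs. Proposition 1 concerns the general guarantee and does not bear on the experimental results of [1]. We have not tested the shared-prefix estimator empirically.
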